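# Relaxation and Loss of Equilibrium in Partly Synchronized Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ binary nodes in which, at each step, every node is selected independently with probability $\rho$ and the selected nodes make a heat-bath update together. Let $J$ be the weight matrix in units of the temperature.

If $\|J\|\le 1/4$, the network mixes in $O(\rho^{-1}\log N)$ steps for every $\rho$, whether or not $J$ is symmetric. For symmetric $J$ of bounded norm, of any rank, and with rows of small Euclidean norm, the same holds when $\lambda_{\max}<1$ and $\rho<\rho_c=2/(1-\lambda_{\min})$ with a fixed margin. Both thresholds are sharp in zero field as the row norms tend to zero.

Equilibrium is lost much earlier. Suppose that $J$ is symmetric, of bounded norm and with zero diagonal, and that its Gibbs measure satisfies approximate tensorization of entropy. For small $\rho$, the relative entropy of the stationary state with respect to the Gibbs measure is then $O(\rho^2\|J\|_F^2)$, with a matching lower bound in zero field. For the zero-field Sherrington–Kirkpatrick model with $\beta<1/4$, the threshold is $\sqrt N$ simultaneous updates.

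Finally, take a network with depressing synapses and a small but extensive number of patterns. For fixed $\rho$ below the mean-field period-doubling point, a stable retrieval state lasts exponentially long and relaxes in $O(\log N)$ steps.

## 1. Introduction and definition of the model

In neural tissue, in multiprocessor machines and in parallel Monte Carlo algorithms, many units act at once on information that other units are changing. Marro, Torres, Cortes and Wemmenhove [1] made the fraction $\rho$ of simultaneously updated nodes a parameter, joining Glauber's sequential rule to Little's parallel one. For finitely many stored patterns they gave a closed map for the overlaps and located a period-doubling point $\rho_c$. They also stressed that such a network is in general out of equilibrium.

This leaves two questions for a general weighted network, where there is no closed map. Up to what $\rho$ does the network relax quickly? And up to what $\rho$ is its stationary state the equilibrium one?

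Existing tools give limited answers. The mixing and bias bounds for simultaneous or asynchronous updates [2, 3, 4] rest on conditions of Dobrushin type, which add up the absolute values of the weights. At fixed temperature these conditions fail for spin glasses and for Hebbian networks with extensively many patterns. Spectral conditions do apply to such networks [5, 6, 7, 8], but their proofs start from the Gibbs measure. Here the stationary measure is unknown. The methods below avoid both obstacles.

Let $\sigma\in\{\pm1\}^N$, and let $h_i(\sigma)$ be the field on node $i$, with the inverse temperature absorbed. Put $m_i=\tanh h_i$ and $v_i=1-m_i^2$. At each step every node is selected independently with probability $\rho\in(0,1]$, and each selected node is redrawn with mean $m_i(\sigma)$. This is the independent-selection version of the rule in [1], where exactly $\rho N$ nodes are chosen.

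Given $\sigma$, the new spins $\tau_i$ are independent. Their means and variances satisfy
$$\hat m_i=(1-\rho)\sigma_i+\rho m_i,\qquad \rho v_i\le V_i=1-\hat m_i^2\le4\rho. \tag{1}$$
The transition kernel $P=P_\rho$ has positive entries, so it has a unique stationary law $\mu_\rho$.

We identify a function $f$ on $\{\pm1\}^N$ with its multilinear extension. Thus $Pf(\sigma)=f(\hat m)$. We write $\partial_jf$ for the partial derivatives, $\nabla f$ for the gradient, $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

The weights are $J_{ij}=\partial_jh_i$. They may depend on $\sigma$, and are constant for linear fields $h=b+J\sigma$. Throughout:

- $s$ is an upper bound for $\|J\|$;
- $r\le s$ is an upper bound for the Euclidean norms of the rows and columns of $J$;
- $F=\|J\|_F=(\sum_{ij}J_{ij}^2)^{1/2}$.

A law $\mu$ has *Poincaré constant* $C_P$ if
$$\operatorname{Var}_\mu f\le C_P\,E_\mu|\nabla f|^2\quad\text{for all } f. \tag{2}$$

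For linear fields with $J$ symmetric and $J_{ii}=0$, the Gibbs measure is
$$\pi(\sigma)\propto\exp\big(\tfrac12\langle\sigma,J\sigma\rangle+\langle b,\sigma\rangle\big).$$
Let $D$ denote relative entropy, and let $\mathrm{kl}(a\|m)$ be the relative entropy between spins of means $a$ and $m$. We say that $\pi$ *tensorizes with constant $A$* (approximate tensorization of entropy) if every law $\nu$ satisfies
$$D(\nu\|\pi)\le A\sum_iE_\nu\,\mathrm{kl}(a_i\|m_i),\qquad a_i=E_\nu[\sigma_i\mid\sigma_{-i}]. \tag{3}$$
Product measures satisfy (3) with $A=1$. It is also known to hold, with $A$ independent of $N$, when $\lambda_{\max}-\lambda_{\min}$ is bounded below one [7], and for zero-field Ising models of bounded degree inside the tree uniqueness region [9].

## 2. Some explicit realizations

The following examples show the scope of the theorems in Section 3. Statements about random weights hold with probability tending to one.

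**Gaussian weights.** Let the off-diagonal $J_{ij}$ be centred Gaussians of variance $\beta^2/N$, either symmetric (the Sherrington–Kirkpatrick model) or independent. Then $s\approx2\beta$, $r\approx\beta$ and $F\approx\beta\sqrt N$. For $\beta<1/4$, Theorem 1(a) gives rapid mixing at every $\rho$. In the symmetric zero-field case, Theorem 3 shows that the total variation distance between $\mu_\rho$ and $\pi$ tends to $0$ if $\rho N\ll\sqrt N$, and to $1$ if $\rho N\gg\sqrt N$.

**Hebbian weights.** Let $\Xi$ be an $N\times M$ matrix of independent uniform signs, whose columns are the patterns. Put $\alpha=M/N$ and $J=\beta(\Xi\Xi^\top/N-\alpha I)$. Then $r=O(|\beta|\sqrt\alpha)$ and $F\approx|\beta|\sqrt M$.

For $0<\beta<1$ and small $\alpha$, the network mixes rapidly at every $\rho$. In zero field its stationary state departs from equilibrium at $\rho\asymp M^{-1/2}$. For inhibitory weights, $\beta=-a<0$, Theorems 1 and 2 locate an instability near $\rho=2/(1+a)$ when $a>1$ and $\alpha$ is small.

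**Depressing synapses.** With the overlap vector $x=\Xi^\top\sigma/N$, the fields of [1] are
$$h=\Xi\,\psi(x),\qquad \psi(x)=\beta(1-\gamma|x|^2)\,x. \tag{4}$$
Here $\gamma=1+\Phi$ in the notation of [1], and we have dropped a factor $1+M/N$ in front of $|x|^2$. Let $g(z)=\tanh[\beta z(1-\gamma z^2)]$, and let $x_0\in(0,1)$ be a fixed point of $g$ with $g'(x_0)<1$. The threshold in Eq. (8) of [1] is
$$\rho_c=\frac{2}{1-g'(x_0)}. \tag{5}$$
Theorem 4 treats this network with $M$ proportional to $N$, at any temperature where such an $x_0$ exists.

## 3. Main results

### 3.1 Relaxation

**Theorem 1.** *Fix $\kappa\in(0,1]$ and $s$. There are $r_0,c,C>0$, depending only on $\kappa$ and $s$, with the following property. Assume one of these conditions.*

*(a) The fields are arbitrary, $s\le1/2$ and $r\le1/4$. In particular, $s\le1/4$ suffices.*

*(b) The fields are arbitrary, $s\le1-\kappa$ and $r\le r_0$.*

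*(c) The fields are linear, $J$ is symmetric, $r\le r_0$, and*
$$\lambda_{\max}\le1-\kappa,\qquad \rho\le\frac{2}{1+\kappa-\lambda_{\min}}.$$

*Then, for all $f$ and $t$,*
$$|\nabla P^tf|^2\le Ce^{-c\rho t}\,P^t|\nabla f|^2. \tag{6}$$
*Moreover $d_{TV}(P^t(\sigma,\cdot),\mu_\rho)\le CNe^{-c\rho t}$ for every $\sigma$, and $\mu_\rho$ has Poincaré constant $C$.*

Inequality (6) is of Bakry–Émery type [10]. It will follow from a chain rule, according to which gradients are transported by the Jacobian of the mean-field map, up to a controlled error.

Define
$$\phi_h(z)=\frac{\tanh(h+z)-\tanh h}{\operatorname{sech}h}=\frac{\sinh z}{\cosh(h+z)}.$$
Then $\phi_h'(0)=\operatorname{sech}h$ and, uniformly in $h$,
$$|\phi_h(z)|\le\sinh|z|,\qquad|\phi_h'(z)|\le e^{|z|},\qquad|\phi_h''(z)|\le2e^{|z|}. \tag{7}$$

Put
$$T_{ij}=\partial_jm_i=-\tfrac12\sigma_j\sqrt{v_i}\,\phi_{h_i}(-2\sigma_jJ_{ij}).$$
Since $\tanh$ is 1-Lipschitz, $|T_{ij}|\le|J_{ij}|$. By Taylor's formula, $T_{ij}/\sqrt{v_i}$ differs from $\sqrt{v_i}J_{ij}$ by at most $2e^{2r}J_{ij}^2$. The matrix $(J_{ij}^2)$ has row and column sums at most $r^2$, hence norm at most $r^2$. Therefore
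$$\|T-\operatorname{diag}(v)J\|\le2r^2e^{2r},\qquad\|\operatorname{diag}(v)^{-1/2}T\|\le\Lambda:=s+2r^2e^{2r}. \tag{8}$$

**Lemma 1.** *Let $\mathcal J=(1-\rho)I+\rho T$ and $B=(e^{\sinh^2 2r}-1)(1+\Lambda^2/4)^2$. At every $\sigma$,*
$$\nabla Pf=\mathcal J^\top P\nabla f+e,\qquad|e|^2\le\rho B\,\big(P|\nabla f|^2-|P\nabla f|^2\big). \tag{9}$$
*Only the weights at that $\sigma$ enter the bound.*

*Proof.* Expectations here are over $\tau\sim P(\sigma,\cdot)$. Put $\chi_i=(\tau_i-\hat m_i)/\sqrt{V_i}$. The products $\chi_U=\prod_{i\in U}\chi_i$ form an orthonormal basis, and we write $\hat f(U)=E[f\chi_U]$. Set
$$a_{ij}=-2\sigma_j\rho\,T_{ij}/\sqrt{V_i},\qquad L_j=\prod_i(1+a_{ij}\chi_i).$$

Flipping $\sigma_j$ adds $-2\sigma_j[\rho Te_j+(1-\rho)e_j]$ to $\hat m$, where $e_j$ is the $j$th basis vector. Multilinearity therefore gives
$$\partial_jPf=(1-\rho)E[L_j\partial_jf]-\tfrac12\sigma_jE[(L_j-1)f].$$
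Since $\hat f(\{i\})=\sqrt{V_i}\,E\,\partial_if$, the terms of lowest order add up to $\mathcal J^\top P\nabla f$. What remains has $j$th coordinate
$$(1-\rho)\operatorname{Cov}(L_j,\partial_jf)-\tfrac12\sigma_j\sum_{|U|\ge2}\hat f(U)\prod_{i\in U}a_{ij}.$$

Let $w=\rho\sinh^22r$. By (1), (7) and (8), we have $\sum_ia_{ij}^2\le w$ and $\|a\|\le2\sqrt\rho\,\Lambda$. Write $\mathcal V=\sum_j\operatorname{Var}(\partial_jf)$, which is the bracket in (9). As $\operatorname{Var}L_j\le e^w-1$, the covariance terms form a vector of norm at most $(1-\rho)\sqrt{(e^w-1)\mathcal V}$.

For the other terms, let $\circ$ denote the entrywise product. For any vector $z$,
$$\sum_{|U|=k}\Big(\sum_jz_j\prod_{i\in U}a_{ij}\Big)^2\le\frac1{k!}\big\langle z,(a^\top a)^{\circ k}z\big\rangle\le\frac{\|a\|^2w^{k-1}}{k!}|z|^2.$$
The last step is Schur's inequality $\|X\circ Y\|\le\|X\|\max_jY_{jj}$ for positive semidefinite matrices. Also,
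$$\sum_{|U|\ge2}\hat f(U)^2\le\sum_iV_i\operatorname{Var}(\partial_if)\le\mathcal V.$$
Summing over $k\ge2$ and using duality, these terms form a vector of norm at most $\sqrt\rho\,\Lambda\sqrt{(e^w-1)\mathcal V}$.

Finally, $1-\rho+\sqrt\rho\,\Lambda\le1+\Lambda^2/4$ and $e^w-1\le\rho(e^{\sinh^22r}-1)$. ∎

*Proof of Theorem 1.* Let $\|\cdot\|_*$ be a norm given by a quadratic form of condition number $K$. By (9) and Cauchy–Schwarz,
$$\|\nabla Pf\|_*^2\le\big(\|\mathcal J^\top\|_*^2+K\rho B\big)\,P\|\nabla f\|_*^2. \tag{10}$$
To obtain (6) by iteration, we need the bracket to be at most $1-c\rho$ for every $\sigma$, in one fixed norm with bounded $K$.

In cases (a) and (b), use the Euclidean norm. Then $\|\mathcal J\|^2\le1-\rho+\rho\Lambda^2$. In case (a), $\Lambda^2<0.5$ and $B<0.4$. In case (b), $\Lambda^2+B<1-\kappa/2$ when $r_0$ is small.

In case (c), every eigenvalue $\lambda$ of $J$ satisfies $|1-\rho+\rho\lambda|\le1-\kappa\rho$. Put
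$$\vartheta=1-\kappa\rho/2,\qquad S=(1-\rho)I+\tfrac\rho2J,\qquad Q=\vartheta I-(S^2)^{1/2}.$$
Let $S_\lambda$ and $Q_\lambda$ be the corresponding eigenvalues. Since
$$|S_\lambda|+\tfrac\rho2|\lambda|=\max(1-\rho,|1-\rho+\rho\lambda|)\le1-\kappa\rho,$$
we have $\tfrac\rho2(|\lambda|+\kappa)\le Q_\lambda\le\rho(1+s)$. So $Q$ has condition number at most $2(1+s)/\kappa$.

For a vector $z$, write
$$[(1-\rho)I+\rho\operatorname{diag}(v)J]z=Sz+w,\qquad w=\tfrac\rho2\operatorname{diag}(2v-1)Jz.$$
Then $|w|\le\frac\rho2|Jz|\le|Qz|$. In an eigenbasis of $J$, Cauchy–Schwarz and $|S_\lambda|+Q_\lambda=\vartheta$ give
$$Q_\lambda(S_\lambda z_\lambda+w_\lambda)^2\le\vartheta\,(Q_\lambda|S_\lambda|z_\lambda^2+w_\lambda^2).$$
Summing over the basis yields $\langle Sz+w,Q(Sz+w)\rangle\le\vartheta^2\langle z,Qz\rangle$.

Take $\|\cdot\|_*$ to be the dual norm, given by $Q^{-1}$. By (8), $\|\mathcal J^\top\|_*\le\vartheta+C\rho r^2$. Since $B\le Cr^2$, a small $r_0$ suffices in (10). This proves (6).

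If $|f|\le1$, then $|\nabla f|\le\sqrt N$. The oscillation of $P^tf$ is at most $2\sqrt N\max|\nabla P^tf|$, which gives the mixing bound.

For the Poincaré inequality, put $f_t=P^tf$. The variance bound for product measures, together with (1), gives
$$\operatorname{Var}_{\mu_\rho}f=\sum_{t\ge0}E_{\mu_\rho}\big[Pf_t^2-(Pf_t)^2\big]\le4\rho\sum_{t\ge0}E_{\mu_\rho}|\nabla f_t|^2\le CE_{\mu_\rho}|\nabla f|^2.\qquad∎$$

### 3.2 Beyond the thresholds

**Theorem 2.** *Let $h=J\sigma$ with $J$ symmetric. Suppose that $\lambda_{\max}\ge1+\kappa$ or that $\rho(1-\kappa-\lambda_{\min})\ge2$. Then every Poincaré constant of $\mu_\rho$ is at least $c/r$, where $c>0$ depends only on $\kappa$ and $s$.*

*Proof.* There is a unit eigenvector $u$ whose eigenvalue $\lambda$ satisfies $|\ell|\ge1+\kappa\rho$, where $\ell=1-\rho+\rho\lambda$. Put $Z=\langle u,\sigma\rangle$ and $R=\langle u,m-h\rangle$, so that $PZ=\ell Z+\rho R$. With norms in $L^2(\mu_\rho)$, stationarity and (1) give
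$$\|Z\|^2\ge(1+2\kappa\rho)\|Z\|^2-2\rho(1+s)\|Z\|\|R\|+\rho\,E\sum_iu_i^2v_i.$$
Hence $E\sum_iu_i^2v_i\le(1+s)^2\|R\|^2/(2\kappa)$.

The law $\mu_\rho$ is invariant under $\sigma\to-\sigma$, so $R$ and the $h_i$ are centred. By (2), $Em_i^2\le Eh_i^2\le C_Pr^2$. By (8),
$$|\nabla R|=|(T-J)^\top u|\le s\,|\operatorname{diag}(m^2)u|+Cr^2.$$
Applying (2) to $R$, we obtain
$$1-C_Pr^2\le C\,C_P\,(C_Pr^2+r^4).$$
This is impossible if $C_Pr$ is small enough. ∎

So, in zero field and as $r\to0$, the two conditions of Theorem 1(c) separate bounded from unbounded Poincaré constants.

The mixing time can also become exponential. Take $J=-a(\xi\xi^\top-I)/N$ for one pattern $\xi$, with fixed $\rho(1+a)>2$. Up to $O(1/N)$, the expected next overlap is $-G(x)$, where $G(x)=\rho\tanh(ax)-(1-\rho)x$. The function $G$ is concave on $[0,1]$, with $G'(0)>1$, $G(1)<1$ and $G'>-1$. It therefore has an attracting fixed point $x_2>0$, and $\pm x_2$ is an attracting cycle of $-G$. By Hoeffding's inequality, the chain keeps the phase of this cycle for $e^{cN}$ steps.

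### 3.3 The distance from equilibrium

**Theorem 3.** *Let $h=b+J\sigma$, with $J$ symmetric and $J_{ii}=0$. In (i) and (ii), assume that $\pi$ tensorizes with constant $A$. The positive constants $\rho_0,c,C$ depend only on $s$ and $A$.*

*(i) For $\rho\le\rho_0$, every initial law $\nu$ and every $t$,*
$$D(\nu P^t\|\pi)\le e^{-c\rho t}D(\nu\|\pi)+C\rho^2F^2.$$
*In particular, $D(\mu_\rho\|\pi)\le C\rho^2F^2$.*

*(ii) If $b=0$, then $D(\mu_\rho\|\pi)\ge c\rho^2F^2$ for all $\rho\in(0,1]$. If also $\mu_\rho$ has Poincaré constant $C_P$, then*
$$d_{TV}(\mu_\rho,\pi)\ge1-\frac{C(1+C_P)^2}{\rho^2F^2}.$$

*(iii) If $\lambda_{\max}\le1-\kappa$ and $r\le r_0(\kappa,s)$, then $\pi$ tensorizes with a constant depending only on $\kappa$ and $s$.*

We begin with a concentration lemma of a known type [11]. Let $r_j$ be the norm of row $j$, so that $\sum_jr_j^2=F^2$ and $\sum_jr_j^4\le s^2F^2$. Put $y=\sigma-m(\sigma)$ and $\bar\sigma=E_\pi\sigma$, and define
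$$\Gamma=|Jy|^2+|J(\sigma-\bar\sigma)|^2+F^2,\qquad G_1=\langle y,Jy\rangle,\qquad G_2=\langle y,J(\sigma-\bar\sigma)\rangle.$$

**Lemma 2.** *Assume (3). There is $\theta_0>0$ such that, for every law $\nu$, every $0<\theta\le\theta_0$ and $G\in\{G_1,G_2\}$,*
$$E_\nu\Gamma\le C\big(F^2+D(\nu\|\pi)\big),\qquad|E_\nu G-E_\pi G|\le C\theta F^2+\frac{D(\nu\|\pi)}{\theta}. \tag{11}$$

*Proof.* For any function $G$, let $\nu_\theta\propto e^{\theta G}\pi$ and $\mathcal L(\theta)=\log E_\pi e^{\theta G}$. Since $\mathrm{kl}(\tanh(h+z)\|\tanh h)\le z^2/2$, inequality (3) gives
$$\theta^2(\mathcal L/\theta)'=D(\nu_\theta\|\pi)\le\tfrac A2\theta^2E_{\nu_\theta}|\nabla G|^2. \tag{12}$$
Letting $\theta\to0$ shows that $\pi$ has Poincaré constant $A$.

The vectors $Jy$ and $J(\sigma-\bar\sigma)$ are centred under $\pi$. Their Jacobians, $J(I-T)$ and $J$, have bounded norm, and their $j$th columns have norm at most $Cr_j$. Thus $E_\pi\Gamma\le CF^2$.

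For vector-valued functions, the product rule reads
$$\partial_j\langle Z,Z'\rangle=\langle\partial_jZ,Z'\rangle+\langle Z,\partial_jZ'\rangle-2\sigma_j\langle\partial_jZ,\partial_jZ'\rangle.$$
For $\Gamma$, $G_1$ and $G_2$, the last term is $O(r_j^2)$, because $J_{jj}=0$. Hence all three functions have squared gradient at most $C\Gamma$.

With $G=\Gamma$, inequality (12) becomes $(\mathcal L/\theta)'\le C\mathcal L'$. Integrating gives $\mathcal L(\theta)\le2\theta E_\pi\Gamma$ for small $\theta>0$. The entropy inequality $\theta E_\nu G\le\mathcal L(\theta)+D(\nu\|\pi)$ now gives the first claim.

For $G=\pm G_1$ or $\pm G_2$, the first claim and (12) give
$$D(\nu_\theta\|\pi)\le C\theta^2\big(F^2+D(\nu_\theta\|\pi)\big).$$
So $D(\nu_\theta\|\pi)\le C\theta^2F^2$ for small $\theta$, and integration gives $\mathcal L(\theta)\le\theta E_\pi G+C\theta^2F^2$. The entropy inequality gives the second claim. ∎

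We shall also use the identity $E_\pi[y_jf]=E_\pi[v_j\partial_jf]$. Together with $J_{kj}T_{kj}\ge e^{-2s}v_kJ_{kj}^2$, it yields
$$E_\pi G_2=0,\qquad E_\pi G_1=-\sum_{j,k}E_\pi[v_jJ_{jk}T_{kj}]\le-e^{-2s}\sum_{j,k}J_{jk}^2E_\pi[v_jv_k]. \tag{13}$$

*Proof of Theorem 3(ii).* Here $\bar\sigma=0$. Put $G=G_2-\frac\rho2G_1$ and $q=\frac12\langle\sigma,J\sigma\rangle$. A direct computation gives $Pq-q=-\rho G$, so $E_{\mu_\rho}G=0$.

On the other hand, $v_j\ge e^{-h_j^2}$ and $E_\pi h_j^2\le As^2$. Jensen's inequality and (13) then give $E_\pi G\ge c\rho F^2$. Apply (11) with $\nu=\mu_\rho$ and $\theta$ a small multiple of $\rho$. This gives the entropy bound.

Next, $\operatorname{Var}_\pi G\le CF^2$. The vectors $Jy$ and $J\sigma$ are odd, hence centred under $\mu_\rho$ as well. So $E_{\mu_\rho}\Gamma\le C(1+C_P)F^2$, and $\operatorname{Var}_{\mu_\rho}G\le C(1+C_P)^2F^2$. Chebyshev's inequality for the event $\{G>\frac12E_\pi G\}$ gives the bound in total variation. ∎

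*Proof of Theorem 3(i).* For $0<p\le\rho$, draw $\sigma\sim\nu$ and then $\tau\sim P_p(\sigma,\cdot)$. Put $k(p)=D(\nu P_p\|\pi)$ and $\delta=J(\sigma-\tau)$. The function $k$ is continuous at $0$, with $k(0)=D(\nu\|\pi)$. By Lemma 2,
$$\mathcal G:=E[\Gamma(\sigma)+\Gamma(\tau)]\le C\big(F^2+k(0)+k(p)\big).$$

*Step 1: the derivative of the entropy.* Define
$$a_i=E[\tau_i\mid\tau_{-i}],\qquad\bar m_i=E[m_i(\sigma)\mid\tau_{-i}],\qquad\ell_i=\partial_i\log\frac{\nu P_p}{\pi}=\operatorname{artanh}a_i-h_i(\tau).$$
Differentiating the product kernel gives $k'(p)=\sum_iE[(m_i(\sigma)-\sigma_i)\ell_i]$. Now $\ell_i$ depends only on $\tau_{-i}$, and $(1-p)(m_i(\sigma)-\sigma_i)=m_i(\sigma)-E[\tau_i\mid\sigma]$. Therefore
$$(1-p)k'=\sum_iE[(\bar m_i-a_i)\ell_i].$$
With $m_i=m_i(\tau)$, one has the identity
$$(\bar m_i-a_i)\ell_i=\mathrm{kl}(\bar m_i\|m_i)-\mathrm{kl}(\bar m_i\|a_i)-\mathrm{kl}(a_i\|m_i).$$
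By (3), it follows that
$$(1-p)k'\le-\frac kA+\mathcal B,\qquad\mathcal B=\sum_iE\,\mathrm{kl}\big(\bar m_i\|m_i(\tau)\big). \tag{14}$$

Applying Jensen's inequality at this point would give $\mathcal B$ of order $pF^2$. The next two steps gain the missing factor of $p$.

*Step 2: the past resembles a forward step.* Let $\mathcal K$ be the expected relative entropy of the law of $\sigma$ given $\tau$, with respect to $P_p(\tau,\cdot)$. Let $\mathcal S$ be the selected set, and let $P_{\mathcal S}$ be the kernel given $\mathcal S$. Including $\mathcal S$ among the variables can only increase relative entropy, so
$$\mathcal K\le k(0)-k(p)+EW,\qquad W=\log\frac{\pi(\sigma)P_{\mathcal S}(\sigma,\tau)}{\pi(\tau)P_{\mathcal S}(\tau,\sigma)}.$$
Insert the heat-bath probabilities and use $(\log\cosh)''\le1$. With $y=y(\sigma)$, this gives
$$W\le-\tfrac12\langle\sigma-\tau,\delta\rangle+\sum_{i\in\mathcal S}\big(y_i\delta_i+\tfrac12\delta_i^2\big).$$

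Given $\sigma$, the variable $\delta_i$ has mean $p(Jy)_i$ and variance at most $4pr_i^2$. It is independent of the update at $i$, because $J_{ii}=0$. Hence
$$E[W\mid\sigma]\le\tfrac12p^2G_1(\sigma)+\tfrac12p^3|Jy|^2+2p^2F^2.$$
By Lemma 2 and $E_\pi G_1\le0$, we conclude that
$$\mathcal K\le k(0)-k(p)+Cp^2\big(F^2+k(0)\big). \tag{15}$$

*Step 3: bounding $\mathcal B$.* Let $\omega$ be a smooth, compactly supported function with values in $[0,1]$, equal to one on $[-8s,8s]$. Put
$$\Theta_i=\omega(\delta_i)\,\phi_{h_i(\tau)}(\delta_i).$$

The function $\eta(u)=(1+u)\log(1+u)-u$ is convex on $[-1,\infty)$, and lies within a factor two of $|u|\log(1+|u|)$. Thus $\eta(u+w)\le C(u^2+\eta(w))$. Moreover,
$$\mathrm{kl}(\bar m\|m)=\sum_\pm\frac{1\pm m}2\,\eta\Big(\pm\frac{\bar m-m}{1\pm m}\Big).$$

Now $\bar m_i-m_i(\tau)$ is the conditional mean of $m_i(\sigma)-m_i(\tau)$. Split this mean using the weights $\omega(\delta_i)$ and $1-\omega(\delta_i)$. For the second part, use Jensen's inequality and $\mathrm{kl}(m_i(\sigma)\|m_i(\tau))\le\delta_i^2/2$. For the first, enlarge the conditioning from $\tau_{-i}$ to $\tau$. We obtain
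$$\mathcal B\le C\,E\big|E[\Theta\mid\tau]\big|^2+C\sum_iE\big[\delta_i^2;\,|\delta_i|>8s\big]. \tag{16}$$

Consider the last sum. Given $\sigma$, the variable $\zeta_i=\delta_i-p(Jy)_i$ is a sum of independent centred terms bounded by $2s$. Its variance is at most $4pr_i^2$. For $p\le1/e$ and $z\ge4s$, Bennett's inequality gives
$$\Pr(|\zeta_i|>z)\le2\Big(\frac{epr_i^2}{2s^2}\Big)^{z/2s}.$$
The exponent is at least two and the base is at most $1/2$, so $E[\zeta_i^2;|\zeta_i|>4s]\le Cp^2r_i^2$. If $|\delta_i|>8s$, then either $|\delta_i|\le2p|(Jy)_i|$, or $|\zeta_i|>4s$ and $|\delta_i|\le2|\zeta_i|$. The last sum in (16) is therefore at most $Cp^2\mathcal G$.

For the first term, fix $\tau$ and regard $\Theta$ as a function of $\sigma$. By (7), the first two derivatives of $\omega\phi_h$ are bounded uniformly in $h$. Taylor's formula, as in (8), gives $|\nabla\langle u,\Theta\rangle|\le C$ for every unit vector $u$.

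Apply (12) to the product measure $P_p(\tau,\cdot)$, and denote its expectation by $E'$. Integration gives $\log E'e^{\theta\langle u,\Theta-E'\Theta\rangle}\le C\theta^2$ for all $\theta$. The entropy inequality, optimized over $\theta$ and $u$ for each $\tau$, then yields
$$E\big|E[\Theta\mid\tau]-E'\Theta\big|^2\le C\mathcal K.$$

Under $E'$, the variable $\delta_i$ has mean $-p(Jy(\tau))_i$ and variance at most $4pr_i^2$. Since $\phi_h(0)=0$, expanding about this mean gives
$$|E'\Theta_i|\le Cp\big(|(Jy(\tau))_i|+r_i^2\big).$$
Altogether, $\mathcal B\le C\mathcal K+Cp^2\mathcal G$.

*Step 4: integration.* Combining this with (14) and (15), we have, for some $C_1\ge1$,
$$(1-p)k'\le-\frac kA+C_1\big(k(0)-k\big)+C\rho^2\big(F^2+k(0)+k\big).$$
Choose $\rho_0$ so that $C\rho_0^2\le1/(4A)$. The right side is then at most $-L(k-k_*)$, where $L=C_1+3/(4A)$ and $k_*=(1-c)k(0)+C\rho^2F^2$. Thus $(1-p)^{-L}(k-k_*)$ is nonincreasing. Since $\rho\le1-(1-\rho)^L\le L\rho$, we get
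$$k(\rho)\le(1-c\rho)k(0)+C\rho^3F^2.$$
Iteration proves (i). ∎

*Proof of Theorem 3(iii).* As $\rho\to0$, the law $\mu_\rho$ tends to $\pi$. Theorem 1(c) therefore bounds the covariance matrix of the Gibbs measure by $C_0I$. The bound is uniform over all external fields and all couplings $(1-u)J$ with $0\le u\le1$.

We conclude with the localization argument of Chen and Eldan [12]. Observe
$$Y_u=u(J+sI)^{1/2}\sigma+W_u,$$
where $W$ is a Brownian motion. Let $\nu_u$ and $\pi_u$ be the posterior laws of $\sigma$ for the priors $\nu$ and $\pi$. Then $\pi_u$ has couplings $(1-u)J$ and a random field.

Put $K(u)=E\,D(\nu_u\|\pi_u)$, with the expectation taken under the prior $\nu$. The chain rule for entropy and Girsanov's formula give
$$-K'(u)=\tfrac12E\big|(J+sI)^{1/2}(E_{\nu_u}\sigma-E_{\pi_u}\sigma)\big|^2\le2sC_0K(u).$$
The inequality holds because the log-Laplace transform of $\pi_u$ has Hessian at most $C_0I$. Hence $D(\nu\|\pi)\le e^{2sC_0}K(1)$.

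The measure $\pi_1$ is a product, so it satisfies (3) with constant one. By the chain rule, further conditioning on $Y$ does not increase the expected conditional relative entropy of $\sigma_i$ given $\sigma_{-i}$. So $K(1)$ is at most the sum in (3). ∎

### 3.4 Retrieval with extensively many patterns

Lemma 1 is pointwise, so it also applies within a single phase at low temperature.

**Theorem 4.** *Consider the fields (4). Fix $\beta$, $\gamma$ and $x_0$ as in Section 2, and fix $\rho\in(0,1]$ below the threshold (5). Put $x_*=(x_0,0,\dots,0)$. There are $\varepsilon,\alpha,c>0$ such that, for $M\le\alpha N$, the following holds with probability tending to one over the patterns.*

*Let $\sigma$ and $\sigma'$ be any two configurations whose overlap vectors are within $\varepsilon/2$ of $x_*$. With probability at least $1-e^{-cN}$, the chain started at $\sigma$ keeps its overlap vector within $\varepsilon$ of $x_*$ for $e^{cN}$ steps. Moreover, for every $t$,*
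$$d_{TV}\big(P^t(\sigma,\cdot),P^t(\sigma',\cdot)\big)\le Ne^{-ct}+e^{-cN}.$$

For the Hopfield case $\gamma=0$ with $\beta>1$, one has $\rho_c>2$, so the theorem applies at every $\rho$.

*Proof.* Put $U=\Xi/\sqrt N$, and let $U_I$ be its restriction to the rows in $I$. We use two standard bounds for matrices of independent signs; the second needs a union bound over $I$ [13, Chapter 4]. With probability tending to one,
$$\|U^\top U-I\|\le C\sqrt\alpha,\qquad\max_{|I|\le\epsilon N}\|U_I\|\le C\big(\sqrt\alpha+\sqrt{\epsilon\log(e/\epsilon)}\big)$$
for any fixed $\epsilon\in(0,1)$. Below, $o(1)$ denotes a quantity that is small when $\varepsilon$ and $\alpha$ are small. We choose $\varepsilon$ first, and then $\alpha$.

*Linearization.* Let $v_0=1-x_0^2$ and $H=v_0\psi'(x_*)$. This matrix is symmetric. Its eigenvalues are $g'(x_0)$ and $v_0\operatorname{artanh}(x_0)/x_0\in(0,1)$. Since $\rho<\rho_c$,
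$$\ell:=\max\big(1-\rho,\ \|(1-\rho)I+\rho H\|\big)<1.$$

Suppose that $|x-x_*|\le\varepsilon$. Then $|\Xi\psi(x)-\Xi\psi(x_*)|^2\le C\varepsilon^2N$. Hence $|v_i-v_0|\le\sqrt\varepsilon$ outside a set of $C\varepsilon N$ nodes. The second matrix bound gives
$$\|(\operatorname{diag}(v)-v_0I)U\|=o(1). \tag{17}$$

*Confinement.* The expected next overlap vector is
$$\Psi(x)=(1-\rho)x+\rho N^{-1}\Xi^\top\tanh(\Xi\psi(x)).$$
By (17), on the ball $|x-x_*|\le\varepsilon$,
$$\Psi'(x)=(1-\rho)I+\rho U^\top\operatorname{diag}(v)U\psi'(x)=(1-\rho)I+\rho H+o(1).$$
Also $|\Psi(x_*)-x_*|\le C\sqrt\alpha$. So $\Psi$ maps this ball into the concentric ball of radius $(1-c)\varepsilon$.

Under any product law, a net argument and Hoeffding's inequality give
$$\Pr(|x-Ex|>z)\le5^Me^{-z^2N/32}. \tag{18}$$
Let $\Omega$ be the set of configurations with $|x-x_*|\le\varepsilon$. For small $\alpha$, the chain leaves $\Omega$ with probability at most $e^{-cN}$ per step. This proves the first claim, after decreasing $c$.

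*Relaxation.* One spin flip moves $x$ by at most $2\sqrt{\alpha/N}$. Taylor's formula therefore gives, on $\Omega$,
$$J(\sigma)=U\psi'(x)U^\top+O(\alpha)$$
in operator norm. The rows of $U$ have norm at most $\sqrt\alpha$, so $s\le C$ and $r\le C\sqrt\alpha$ on $\Omega$.

By (8) and (17), $T=UHU^\top+o(1)$. As $U$ is nearly an isometry, $\|\mathcal J\|\le\ell+o(1)$. Inequality (10) now gives $|\nabla Pf|^2\le(1-c)P|\nabla f|^2$ on $\Omega$.

For $|f|\le1$, put $d_t=\max_\Omega|\nabla P^tf|^2$. Since $|\nabla P^tf|^2\le N$ everywhere,
$$d_{t+1}\le(1-c)d_t+Ne^{-cN},\qquad\text{so}\qquad d_t\le Ne^{-ct}+CNe^{-cN}.$$

Finally, let $\lambda_u$ be the product law with mean $(1-u)\sigma+u\sigma'$. By multilinearity,
$$P^tf(\sigma')-P^tf(\sigma)=\int_0^1\langle\sigma'-\sigma,E_{\lambda_u}\nabla P^tf\rangle\,du.$$
By (18), each $\lambda_u$ gives mass at most $e^{-cN}$ to the complement of $\Omega$. The difference is thus at most $2\sqrt{Nd_t}+2Ne^{-cN}$ in absolute value. This proves the second claim. ∎

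## 4. Discussion

Consider symmetric zero-field networks with zero diagonal, bounded norm, small rows, $\lambda_{\max}\le1-\kappa$ and $F\to\infty$. Theorems 1–3 give three regimes, with fixed margins understood on either side of $\rho_c=2/(1-\lambda_{\min})$.

| Degree of synchronization | Behaviour |
|---|---|
| $\rho\ll1/F$ | Rapid mixing, and $d_{TV}(\mu_\rho,\pi)\to0$ |
| $1/F\ll\rho<\rho_c$ | Rapid mixing and bounded Poincaré constant, but $d_{TV}(\mu_\rho,\pi)\to1$ |
| $\rho>\rho_c$ | Poincaré constant at least $c/r$ |

The upper threshold has the form found in [1] for the overlap map, but no assumption on the rank of the weights is needed. The lower threshold gives a quantitative form to the remark in [1] that partial synchronization rules out equilibrium. It also bears on the choice between sequential and parallel programming raised there. Under the hypotheses of Theorem 3(i), the unmodified rule can update $o(N/F)$ nodes at a time, with $\rho\le\rho_0$, and its bias vanishes. In zero field, Theorem 3(ii) shows that this range cannot be enlarged if the relative entropy is to vanish.

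The closest earlier results are the following.

- Dai Pra, Scoppola and Scoppola [14] proved convergence to the Gibbs measure in total variation with $o(\sqrt N)$ flips per step, under Dobrushin's condition. Their automaton is a different, reversible one, with an explicit stationary law. The low-temperature lattice model is treated in [15].
- The rule studied here appears in [2] as a heuristic for optimization.
- The scale $N/\|J\|_F$ appears in the work of Lee [16], who implements block updates by rejection sampling. Richer proposals [17] or auxiliary Gaussian variables [18] allow more parallelism, but they change the dynamics.
- Near a pattern at extensive load, the equilibrium Hopfield model was analysed by Bovier and Gayrard [19]. Theorem 4 is a dynamical counterpart that needs no Gibbs measure.

To our knowledge, Theorem 1 is the first mixing bound for these irreversible chains under an operator-norm condition. For sequential updating of the Sherrington–Kirkpatrick model, wider ranges of $\beta$ are known [20], and we claim no improvement there.

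Two ideas were adapted from other settings. The interpolation in Step 1 of Theorem 3(i) follows the analysis of the Langevin algorithm by Vempala and Wibisono [21]. The gain of a second power of the step size has an analogue in [22]; here it comes from the time-reversal bound (15). The norm used in Theorem 1(c) is a discrete-time relative of the contraction metrics for symmetric rate networks in [23].

Several restrictions remain. We have treated independent selection only, not selection of exactly $\rho N$ nodes. Sharpness of $\rho_c$ is proved only as $r\to0$. For general weights it concerns the Poincaré constant, and exponential slowing is shown only in an example. Nothing is proved here about the chaotic regime beyond $\rho_c$. Lemma 1 remains valid there, and may help to relate the Lyapunov exponents of the mean-field map to the loss of memory in the full network.
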